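# On Ordinal VC-Dimension and Prediction in Finitely Valued Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan proved that ordinal VC-dimension equals predictive complexity when the data are closed under the connectives of classical logic. We ask which other logics make VC-dimension govern prediction, and answer the question for every set of connectives on $q<\infty$ truth values. There are two cases, told apart by a polynomial time test on the truth tables. In the first, VC-dimension at most 2 is compatible with arbitrarily large, and with undefined, predictive complexity. In the second, each measure is defined iff the other is. A finite VC-dimension $d$ then gives $O(dq^2\log q)$ mistakes and at most $q-1$ mind changes, and a VC-dimension below $\omega\times\eta$ gives a predictive complexity below $\omega\times(\eta^{q-1}+\dots+\eta+1)$. The exponent $q-1$ is optimal. So from three truth values on, a relationship that is linear on the integers can fail to be linear on the ordinals.

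**Keywords:** Inductive inference, many-valued logic, ordinal VC-dimension, predictive complexity, finite algebras.

## 1 Introduction

VC-dimension measures the cost of learning from random examples. Predictive complexity, known also as the (ordinal) Littlestone dimension [4, 7], measures the cost of predicting examples chosen by an adversary. The first is at most the second, and thresholds on a linear order show that there is no converse in general. Martin, Sharma and Stephan [9] introduced ordinal versions of both measures and proved them equal when the data are closed under boolean operators. They also showed that positive connectives do not suffice. The relationship between the two measures is thus a property of the logic in which data are expressed, and one can ask for which logics it holds. Kleene's three-valued logic has conjunction, disjunction and negation, yet we will see that VC-dimension gives no bound on prediction there. In any finitely valued Łukasiewicz or Gödel logic, implication alone is enough.

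We settle the question for all finitely valued logics. A case analysis is not available, since three truth values already carry continuum many clones of connectives [13]. We isolate a single obstruction, a *convex pair* of truth values, and show that its absence bounds predictive complexity in terms of VC-dimension at every ordinal. The bound is linear for finite dimensions, so that PAC-learnability and learnability with a mistake bound are equivalent. For infinite dimensions it is an ordinal polynomial, whose degree has to grow with the number of truth values. As in the main results of [9], learners need not be computable.

The closest earlier result is [9, Proposition 11], which concerns the two-element boolean algebra. Ten Cate [5] classifies sets of two-valued connectives by learnability, with formulas as hypotheses rather than as data. Berman et al. [3] and Barto and Mottet [2] characterize the finite algebras with few subpowers and with few incoming homomorphisms, respectively. The dividing line found here is different: the two-element lattice is on the good side of both of theirs, and has a convex pair. Like [2], we name values by terms in order to use the methods of tame congruence theory [6]. We also use linear hashing (see [1]) and the connection between mind changes and Cantor–Bendixson rank [8].

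Section 2 fixes the setting. Section 3 recalls the complexity measures and defines convex pairs. Section 4 proves the dichotomy and shows that the exponent and the mind change bound are optimal. Section 5 concludes.

## 2 Background

Logarithms are to base 2. The ordinal $\alpha\times\beta$ consists of $\beta$ copies of $\alpha$. The natural sum $\oplus$ is strictly increasing in each argument. By Cantor normal form, the natural sum of $r$ copies of a nonnull $\alpha$ is smaller than $\alpha\times(r+1)$.

All spaces are Hausdorff. We write $X^{(\alpha)}$ for the $\alpha$-th Cantor–Bendixson derivative of $X$. The points of $X^{(\alpha)}\setminus X^{(\alpha+1)}$ have *rank* $\alpha$. The *height* $\mathrm{ht}(X)$ is the least $\alpha$ with $X^{(\alpha)}=\emptyset$, if there is one. Every countable compact space has a height. The following facts are standard.

**Lemma 1.**

(a) *If $\pi:Y\to Z$ is continuous, all its fibres have height at most $\alpha$, and $\mathrm{ht}(Z)\le\beta$, then $\mathrm{ht}(Y)\le\alpha\times\beta$.*

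(b) *In a finite product of spaces that have heights, the rank of a point is at most the natural sum of the ranks of its coordinates.*

*Proof.* For (a), induction on $\gamma$ gives $Y^{(\alpha\times\gamma)}\subseteq\pi^{-1}(Z^{(\gamma)})$. Indeed, the fibre over an isolated point of $Z^{(\gamma)}$ is open in $\pi^{-1}(Z^{(\gamma)})$, so $\alpha$ further derivations remove it. For (b), every point has a neighbourhood in which all other points have a smaller natural sum. ∎

A *logic* is an algebra $A$ with $q$ elements, $2\le q<\infty$, and countably many finitary operations. Its elements are the *truth values* and its operations the *connectives*. A *polynomial* of an algebra is an operation defined by a term in which elements of that algebra may occur as constants. We need one result on finite algebras, due to Pálfy [11]; see also [6, Theorem 4.7].

**Proposition 2 (Pálfy).** *Let $N$ be a finite algebra with at least three elements, all of whose unary polynomials are constants or permutations. If some polynomial of $N$ depends on two variables, then $N$ has the same polynomials as some vector space over a finite field.*

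Given a logic $A$, let the vocabulary $\mathcal V$ consist of the connectives, constants $p_0,p_1,\dots$ called *letters*, and a unary predicate $P_a$ for each $a\in A$. A *valuation* $x\in A^{\mathbb N}$ determines a structure with domain $A$, where $p_n$ denotes $x(n)$ and $P_a$ denotes $\{a\}$. We write $t(x)$ for the value of a closed term $t$ in this structure.

**Definition 3.** An *$A$-paradigm* is a triple $\mathcal P=(\mathcal V,\mathcal D,\mathcal W)$, where $\mathcal D$ is the set of all closed atoms $P_a(t)$ and $\mathcal W$ is any nonempty set of valuations.

This is a logical paradigm in the sense of [9]. For the two-element boolean algebra we recover, up to renaming, the paradigms whose data are closed under boolean operators. We identify the datum $P_a(t)$ with the clopen set $[t=a]=\{x\in A^{\mathbb N}:t(x)=a\}$. We denote by $\overline{\mathcal W}$ the closure of $\mathcal W$ in the compact space $A^{\mathbb N}$.

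## 3 Complexity measures and convex pairs

The next definitions are those of [9, Definition 2 and Property 8]. They make sense for any set with a family of subsets called data.

**Definition 4.** Let $U$ be nonempty. The *cells* of a finite set $E$ of data are the $2^{|E|}$ sets obtained by intersecting $U$ with each member of $E$ or its complement. We say that $U$ *shatters* $E$ if no cell is empty. For shattered $E$, put
$$\rho(E)=\sup\{\rho(E')+1: E'\supsetneq E,\ E'\text{ shattered}\}.$$
The *VC-dimension* $\mathrm{VC}(U)$ is $\rho(\emptyset)$. It is undefined if the recursion is not well-founded.

**Definition 5.** The *predictive complexity* $\mathrm{Pred}(U)$ of a nonempty $U$ is defined inductively. We have $\mathrm{Pred}(U)\le\alpha$ iff for every datum $D$, one of $U\cap D$ and $U\setminus D$ is empty or has predictive complexity smaller than $\alpha$. It is undefined if there is no such $\alpha$.

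We put $\mathrm{VC}(\mathcal P)=\mathrm{VC}(\mathcal W)$ and $\mathrm{Pred}(\mathcal P)=\mathrm{Pred}(\mathcal W)$. An upper bound on a measure includes the assertion that it is defined. When finite, $\mathrm{VC}(\mathcal P)$ is the graph dimension [10] of $\mathcal W$, viewed as a class of $A$-valued functions on closed terms.

The *identification complexity* of $\mathcal P$ is at most $\beta$ if the members of $\mathcal W$ can be identified in the limit from their true data, with each hypothesis carrying an ordinal below $\beta$ that decreases at every mind change [9, Definition 3].

We use the following consequences of the definitions.

- Both $\mathrm{VC}$ and $\mathrm{Pred}$ are monotone in $U$.
- $\mathcal W$ and $\overline{\mathcal W}$ shatter the same sets, since data are clopen.
- If $\mathrm{Pred}(U)$ is defined then $\mathrm{VC}(U)\le\mathrm{Pred}(U)$, since the least predictive complexity of a cell decreases when a shattered set grows.
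- If $n\in\mathbb N$ and $\mathrm{Pred}(U)<n$ fails, then $U$ has a *mistake tree* of depth $n$. This is a complete binary tree with data at its inner nodes, each of whose $2^n$ branches is realized by a point of $U$.

The next lemma is a topological form of [9, Proposition 13] and of the mind change bound in [8].

**Lemma 6.** *If $X$ is a nonempty compact space that has a height, and the data are clopen, then $\mathrm{Pred}(X)<\omega\times\mathrm{ht}(X)$. The identification complexity of an $A$-paradigm is at most $\mathrm{ht}(\overline{\mathcal W})$, if this height exists.*

*Proof.* A nonempty clopen set $U$ has finitely many points of largest rank, say $m$ points of rank $\beta$. If $U$ is cut into two nonempty clopen parts, the ordinal $\omega\times\beta+m$ decreases for one of them. Hence $\mathrm{Pred}(U)\le\omega\times\beta+m$, which gives the first claim.

For the second, conjecture $x\in\mathcal W$ whenever it is the only point of largest rank among the points of $\overline{\mathcal W}$ that satisfy the data seen. Otherwise keep the previous conjecture, if any. Every mind change lowers the rank of the conjecture. The learner succeeds because finitely many true data separate the target from all other points of the same or larger rank. ∎

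We now define the condition on which everything depends.

**Definition 7.** A pair $(a,b)$ of distinct truth values is *convex* if the subalgebra of $A^3$ generated by
$$(a,a,a),\quad(a,a,b),\quad(a,b,b),\quad(b,b,b)$$
contains no triple $(c,d,c)$ with $c\ne d$.

The condition is symmetric in $a$ and $b$. For finitely many connectives given by their tables, it is checked in polynomial time by computing the subalgebra. If $(a,b)$ is not convex, let $t$ be a term that yields such a triple from the four generators. Then $g(x,y)=t(a,x,y,b)$ is a polynomial of every subalgebra containing $a$ and $b$, and
$$g(a,a)=g(b,b)\ne g(a,b).\tag{1}$$
Conversely, any $g$ of this form that satisfies (1) shows that $(a,b)$ is not convex.

**Example 8.** If all connectives preserve a partial order, then every pair $a<b$ is convex. This applies to lattices, and to the logics of Kleene, Bochvar and Belnap with their information orders. A finite Łukasiewicz or Gödel chain has no convex pair, even with implication as its only connective: for $a<b$ take $g(x,y)=y\to x$. No expansion of a finite group has a convex pair: take $g(x,y)=xy^{-1}$.

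## 4 Relationships between the measures in an arbitrary logic

A convex pair prevents any bound on predictive complexity in terms of VC-dimension.

**Proposition 9.** *Suppose that $A$ has a convex pair. Then some $A$-paradigm has VC-dimension at most 2 and undefined predictive complexity. For every countable ordinal $\alpha$, some $A$-paradigm has VC-dimension at most 2 and a predictive complexity that is defined and at least $\alpha$.*

*Proof.* Let $(a,b)$ be convex and let $L=\{r_n:n\in\mathbb N\}$ be a linear order. For $s\in L$, put $x_s(n)=b$ if $r_n\le s$, and $x_s(n)=a$ otherwise. Let $\mathcal W=\{x_s:s\in L\}$, which we identify with $L$. The values of a letter at three points $s<s'<s''$ form one of the generators in Definition 7. So the values of a closed term there are never of the form $(c,d,c)$ with $c\neq d$. Thus every datum is a convex subset of $L$.

If three data were shattered, we could choose for each a point outside it and inside the other two. The middle point would contradict convexity. So the VC-dimension is at most 2.

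All sets $\{s:s\ge r\}$ are data. If $L=\mathbb Q$, every infinite interval is cut by a datum into two infinite intervals, so the predictive complexity is undefined. If $L=\omega^\alpha$, the points of $\overline{\mathcal W}$ correspond to initial segments of $L$. They are countably many, so the predictive complexity is defined by Lemma 6. For $\beta<\gamma$, a datum cuts an interval of type $\omega^\gamma$ into intervals of types $\omega^\beta$ and $\omega^\gamma$. By induction and monotonicity, an interval of type $\omega^\gamma$ has predictive complexity at least $\gamma$. ∎

The converse requires three lemmas. The first extracts an addition from (1). Its proof adapts the minimal set construction of [6] to a subset of an algebra in place of a congruence.

**Lemma 10.** *Suppose that $A$ has no convex pair. Let $B$ be a subalgebra of $A$, and let $S\subseteq B$ have at least two elements. Then there are $N\subseteq B$, a unary polynomial $f$ of $B$ and a binary polynomial $+$ of $B$ such that:*

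- *$(N,+)$ is isomorphic to $(\mathbb Z/\ell\mathbb Z)^r$ for some prime $\ell$ and some $r\ge1$;*
- *$f(S)\subseteq N$, and $f$ is not constant on $S$.*

*Proof.* All polynomials are polynomials of $B$. Consider the images of $S$ under unary polynomials that have at least two elements. They are preordered by the relation of being a polynomial image. Choose $T=f(S)$ in a minimal class. If a unary polynomial $u$ is not constant on $T$, then some unary polynomial $v$ maps $u(T)$ onto $T$. Some power of $vu$ is the identity on $T$. Hence:

(i) If $u$ is not constant on $T$, then $vu$ is the identity on $T$ for some unary polynomial $v$.

Among the unary polynomials that are the identity on $T$, choose $e$ with range of least size. After passing to a power, $e$ is idempotent. Put $U=e(B)$, so that $T\subseteq U$ and $e$ is the identity on $U$.

(ii) If $u(U)\subseteq U$ and $u$ is not constant on $T$, then $u$ permutes $U$.

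Indeed, with $v$ as in (i), $vue$ is the identity on $T$. So its range $v(u(U))$ has at least $|U|$ elements.

Let $G$ be the group of permutations of $U$ induced by unary polynomials. Join two points of $U$ by an edge if they lie in a common set $\gamma(T)$ with $\gamma\in G$. Let $N$ be the connected component containing $T$. The members of $G$ are automorphisms of this graph. If $u(U)\subseteq U$ and $u$ does not permute $U$, then (ii) applied to $u\gamma$ shows that $u$ is constant on every $\gamma(T)$. Therefore:

(iii) A unary polynomial that maps $U$ into $U$ is constant on $N$, or maps $N$ bijectively onto a component.

Take distinct $a,b\in T$ and $g$ as in (1). Apply (i) to $y\mapsto g(a,y)$, and replace $g$ by $evg$. Now $g$ takes its values in $U$, and
$$g(a,a)=g(b,b)=a,\qquad g(a,b)=b.$$
By (iii), $g(a,y)\in N$ for all $y\in N$. By (iii) applied to $x\mapsto g(x,y)$, it follows that $g(N\times N)\subseteq N$.

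Equip $N$ with the restrictions of all polynomials of $B$ that preserve $N$. These include the projections and constants and are closed under composition, so they are exactly the polynomials of this algebra. If $u$ is a unary one, then $eu$ agrees with $u$ on $N$ and maps $U$ into $U$. By (iii), $u$ is a constant or a permutation of $N$. Moreover, $g$ depends on both variables on $N$.

If $|N|\ge3$, Proposition 2 provides $+$. If $N=\{a,b\}$, write $a=0$ and $b=1$. Then $g$ is either addition modulo 2 or $\neg x\wedge y$. The latter, together with the constants, generates all boolean operations, including addition. ∎

The second lemma treats the additive case. Let $N=\mathbb F_\ell^r$ have at most $q$ elements. The *linear data* on $N^I$ are the sets $\{z:\lambda\cdot z=c\}$, where $c\in N$, the vector $\lambda\in\mathbb F_\ell^I$ has finite support, and $\lambda\cdot z=\sum_i\lambda_iz_i$.

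**Lemma 11.** *Let $Z\subseteq N^I$ be nonempty, with the linear data and the product topology.*

(a) *If $\mathrm{VC}(Z)\le d<\omega$ then $|Z|\le q^{8d}$.*

(b) *If $\mathrm{VC}(Z)<\omega\times\eta$ then $\mathrm{ht}(Z)\le\eta$.*

*Proof.* (a) The case $d=0$ is clear. Let $d\ge1$ and suppose that $Z$ contains $M>q^{8d}$ points, with $M$ finite. Choose $\lambda$ at random on a finite set of coordinates that separates these points. Two given points receive the same value with probability at most $1/2$. By the union bound, some $k=\lceil2\log M\rceil\le3\log M$ vectors $\lambda$ separate all $M$ points. So at most $qk$ data separate them.

Sauer's lemma [12] gives $M\le\sum_{i\le d}\binom{qk}{i}\le(3qk/d)^d$. With $y=(\log M)/d$, this implies $2^y\le9qy$. But $y>8\log q\ge8$, so $2^y\ge q\,2^{7y/8}>9qy$, a contradiction.

(b) We first show that for all $m,k\geq1$, if $Z_1,\dots,Z_m\subseteq N^I$ each have more than $\ell^{2r^2mk}$ points, then some datum $\{z:\lambda\cdot z=0\}$ contains at least $k$ points and omits at least $k$ points of every $Z_j$.

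A point of $N^I$ has $r$ components in $\mathbb F_\ell^I$. Choose $k$ points from each $Z_j$. Then choose, one at a time, $k$ further points from each $Z_j$, each with a component outside the span of the components of all points chosen before. This is possible because the span has dimension at most $2rmk$, so at most $\ell^{2r^2mk}$ points have all their components in it. Start with the zero functional on the span of the components of the first batch. Extend it at each further point so that it does not vanish on the new component. A functional on a finite dimensional subspace of $\mathbb F_\ell^I$ is given by a finitely supported $\lambda$, and this $\lambda$ is as required.

Iterating $n$ times, with the number of sets doubling at each step, we obtain the following. Given finitely many infinite sets and any $n$, there are $n$ data that each of these sets shatters.

We now prove by induction on $\beta$ that if every cell of $E$ meets $Z^{(\beta)}$, then $\rho(E)\ge\omega\times\beta$. The zero and limit cases are immediate. If every cell meets $Z^{(\beta+1)}$, then every cell contains infinitely many points of $Z^{(\beta)}$. So for every $n$ we can add $n$ data to $E$ in such a way that all new cells meet $Z^{(\beta)}$. Hence $\rho(E)\ge\omega\times\beta+n$ for all $n$, which completes the induction. Taking $E=\emptyset$ and $\beta=\eta$ gives (b). ∎

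The addition of Lemma 10 need not be a connective. It uses constants, and it separates only some of the truth values. The third lemma applies it repeatedly on sets where the constants are available.

**Notation 12.** For a nonempty set $Y$ of valuations, let $B(Y)$ be the set of all $b\in A$ such that some closed term has the constant value $b$ on $Y$. This set is closed under the connectives. A closed term is *anchored on $Y$* if all its values on $Y$ belong to $B(Y)$.

**Lemma 13.** *Suppose that $A$ has no convex pair, and let $\mathcal P$ be an $A$-paradigm. Let $Y\subseteq\overline{\mathcal W}$ be nonempty, and suppose that the terms anchored on $Y$ separate the points of $Y$.*

(a) *If $\mathrm{VC}(\mathcal P)=d<\omega$ then $|Y|\le q^{8d(q-1)}$.*

(b) *If $\mathrm{VC}(\mathcal P)<\omega\times\eta$ then $\mathrm{ht}(Y)\le\eta^{|B(Y)|-1}$.*

*Proof.* The hypotheses imply that $B=B(Y)$ is nonempty, hence a subalgebra. Define partitions $\Pi_0,\dots,\Pi_m$ of $B$, starting from $\Pi_0=\{B\}$. If $\Pi_i$ has a block $S$ with at least two elements, take $N$, $f$ and $+$ from Lemma 10, and obtain $\Pi_{i+1}$ by splitting $S$ according to the values of $f$. The partition into singletons is reached at some $m\le|B|-1$.

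For $x,y\in Y$, write $x\sim_iy$ if $t(x)$ and $t(y)$ lie in the same block of $\Pi_i$ for every term $t$ anchored on $Y$. Then $\sim_0$ has a single class and $\sim_m$ is equality.

Let $C$ be a class of $\sim_i$ with $i<m$, and let $S,N,f,+$ be those used at step $i$. On $C$, the values of each anchored term stay in one block of $\Pi_i$. Let $I$ be the set of anchored terms for which this block is $S$, and define
$$\pi:C\to N^I,\qquad\pi(y)=\big(f(t(y))\big)_{t\in I}.$$
This map is continuous, and its nonempty fibres are the classes of $\sim_{i+1}$ contained in $C$.

The constants occurring in $f$ and $+$, and the zero of $N$, are named on $Y$ by closed terms. So each function $y\mapsto\lambda\cdot\pi(y)$ agrees on $C$ with a closed term. The preimage of a linear datum is therefore the trace on $C$ of a datum of $\mathcal P$, and $\mathrm{VC}(\pi(C))\le\mathrm{VC}(\mathcal P)$.

In case (a), Lemma 11 shows that $C$ contains at most $q^{8d}$ classes of $\sim_{i+1}$. Hence $|Y|\le q^{8dm}$. In case (b), it shows that $\mathrm{ht}(\pi(C))\le\eta$. By Lemma 1 and downward induction on $i$, every class of $\sim_i$ has height at most $\eta^{m-i}$. ∎

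We can now bound the predictive complexity for all ordinal values of the VC-dimension.

**Proposition 14.** *Suppose that $A$ has no convex pair, and let $\mathcal P$ be an $A$-paradigm with $\mathrm{VC}(\mathcal P)<\omega\times\eta$. Put $\kappa=\eta^{q-1}+\dots+\eta+1$. Then $\mathrm{Pred}(\mathcal P)<\omega\times\kappa$, and the identification complexity of $\mathcal P$ is at most $\kappa$.*

*Proof.* Let $X_j$ be the set of $x\in\overline{\mathcal W}$ with $|B(\{x\})|\le j$. Thus $X_0=\emptyset$ and $X_q=\overline{\mathcal W}$. Given $x\in X_j\setminus X_{j-1}$, choose $j$ closed terms with distinct values at $x$. Let $Y$ be the set of points of $X_j$ at which these terms take the same values as at $x$. This is an open neighbourhood of $x$ in $X_j$.

No closed term can take a further value at a point of $Y$. So $|B(Y)|=j$ and all closed terms are anchored on $Y$. Lemma 13 gives $\mathrm{ht}(Y)\le\eta^{j-1}$. It follows that
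$$X_j^{(\eta^{j-1})}\subseteq X_{j-1}.$$
Applying this for $j=q,\dots,1$ yields $\mathrm{ht}(\overline{\mathcal W})\le\kappa$, and Lemma 6 completes the proof. ∎

For finite VC-dimension we may take $\eta=1$, so $q-1$ mind changes suffice. The resulting mistake bound is still infinite, however. A finite one requires a separate argument, which finds the constants inside a mistake tree.

**Proposition 15.** *Suppose that $A$ has no convex pair. If an $A$-paradigm $\mathcal P$ has finite VC-dimension $d$, then*
$$\mathrm{Pred}(\mathcal P)\le16\,q(q+1)\,d\log q.$$

*Proof.* It suffices to bound the depth $n\ge1$ of any mistake tree. If there is such a tree then $d\ge1$. Choose one member of $\mathcal W$ for each branch, and let $U$ be the set of these $2^n$ points. Put $R=2^{n/(q+1)}$.

As long as there are a closed term $t$ and a value $a\notin B(U)$ with $|U\cap[t=a]|\ge|U|/R$, replace $U$ by $U\cap[t=a]$. Each replacement enlarges $B(U)$, so there are at most $q$ of them. At the end $|U|\ge2^n/R^q=R$, and every closed term has a value outside $B(U)$ at no more than $q|U|/R$ points of $U$.

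For distinct $x,y\in U$, draw an arc from $x$ to $y$ if one of the $n$ terms on the branch of $x$ has a value outside $B(U)$ at $y$. The underlying graph has average degree at most $2nq|U|/R$. By Turán's theorem it has an independent set $Y$ with
$$|Y|\ge\frac{|U|}{2nq|U|/R+1}\ge\frac{R}{2nq+1}.$$

Let $x,y\in Y$ be distinct. The term at the node where their branches part separates them, and lies on both branches. By independence, its values on $Y\setminus\{x\}$ and on $Y\setminus\{y\}$ belong to $B(U)\subseteq B(Y)$. So it is anchored on $Y$. Lemma 13 now gives $|Y|\le q^{8d(q-1)}$.

Put $z=n/(q+1)$. Since $2nq+1\le3q(q+1)z\le q^5z$, we get
$$2^z\le z\,q^{5+8d(q-1)}\le z\,q^{8dq}.$$
If $z\ge4$ then $z\le2^{z/2}$, and hence $z\le16dq\log q$. This inequality also holds if $z<4$. ∎

Propositions 9, 14 and 15, with the inequality $\mathrm{VC}\le\mathrm{Pred}$, give the dichotomy.

**Proposition 16.** *For every logic $A$, the following are equivalent.*

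- *$A$ has no convex pair.*
- *In every $A$-paradigm, the VC-dimension is defined iff the predictive complexity is defined.*
- *In every $A$-paradigm, the VC-dimension is finite iff the predictive complexity is finite.*
- *The bounds of Propositions 14 and 15 hold in every $A$-paradigm.*
- *Every $A$-paradigm of VC-dimension at most 2 has a defined predictive complexity.*

The equality in [9] and Proposition 15 suggest that the power in Proposition 14 could be replaced by a finite multiple. The next result shows that it cannot: for every $q$, the bound is attained up to a finite factor that depends only on $q$.

**Proposition 17.** *For every $q\ge2$ there are a logic $A$ with $q$ values and no convex pair, and an integer $c$, with the following property. For every nonnull countable ordinal $\alpha$, some $A$-paradigm $\mathcal P$ satisfies*
$$\mathrm{VC}(\mathcal P)<\omega\times\alpha\times c\qquad\text{and}\qquad\mathrm{Pred}(\mathcal P)\ge\omega\times\alpha^{q-1}.$$

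*Proof.* Put $k=q-1$ and $A=\{0,\dots,k\}$. The connectives are $\min$ and, for $i<k$,
$$\neg_ix=\begin{cases}x&\text{if }x<i,\\ i+1&\text{if }x=i,\\ i&\text{if }x>i.\end{cases}$$
For $a<b$, the term $g(x,y)=\min(\neg_ax,\neg_a\neg_ay)$ satisfies (1). So there is no convex pair.

*The paradigm.* A *move* is a pair $(v,n)$, where $v$ is a $k$-tuple of ordinals below $\alpha$ and $n\in\mathbb N$. Let $\mathcal T$ be the tree of finite sequences of moves whose tuples decrease strictly in the lexicographic order. Write $\langle s\rangle$ for the set of nodes that extend $s$, including $s$. The first move of a node has *level* 1. The level of a later move is the first coordinate in which its tuple differs from the preceding one. A node is an *$i$-node* if it is the root or its last move has level at most $i$.

Let $1\le i\le k$ and let $s$ be an $(i-1)$-node. Let $T_i(s)$ consist of $s$ and its extensions by moves of level at least $i$, the last of which has level exactly $i$. Let $\mathcal B_i(s)$ be the boolean algebra of subsets of $\mathcal T$ generated by the sets $\langle t\rangle$ with $t\in T_i(s)$. If $s'$ is an $(i-1)$-node that properly extends $s$, then no member of $T_i(s)$ lies in $\langle s'\rangle$. Hence:

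($*$) For such $s$ and $s'$, every member of $\mathcal B_i(s)$ contains $\langle s'\rangle$ or is disjoint from it.

Call $\varphi:\mathcal T\to A$ *admissible* if for each $i=1,\dots,k$ there are an $(i-1)$-node $s_i$ and a set $C_i\in\mathcal B_i(s_i)$ with
$$\{\varphi\ge i-1\}\subseteq\langle s_i\rangle\qquad\text{and}\qquad\{\varphi\ge i\}=\{\varphi\ge i-1\}\cap C_i.$$

If $\varphi$ is admissible then so is $\neg_i\varphi$: complement $C_{i+1}$, and use the root and $\emptyset$ at all larger indices. If $\varphi$ and $\varphi'$ are admissible then so is their minimum. Indeed, fix $i$. If $s_i$ and $s_i'$ are incomparable, the minimum is everywhere below $i-1$ and there is nothing to check. If they are equal, use $C_i\cap C_i'$. If $s_i'$ properly extends $s_i$, use $s_i'$ together with $C_i'$ or $\emptyset$, according to ($*$). The remaining case is symmetric.

Enumerate the admissible functions as $(\varphi_n)_{n\in\mathbb N}$, and let $\mathcal W$ consist of the valuations $n\mapsto\varphi_n(t)$ for $t\in\mathcal T$. The closed terms define exactly the admissible functions. We may thus compute both measures on $\mathcal T$, with the sets $\{\varphi=j\}$ for admissible $\varphi$ as data.

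*The VC-dimension.* Every datum $D=\{\varphi=j\}$ has a presentation
$$D=C_1(D)\cap\dots\cap C_k(D),\qquad C_i(D)\in\mathcal B_i(s_i(D)),\qquad D\subseteq\langle s_i(D)\rangle.$$
To obtain it, complement $C_{j+1}$ if $j<k$, and use the root and $\mathcal T$ at all larger indices. Fix one presentation for each datum. For $J\subseteq\{1,\dots,k\}$ put $C_J(D)=\bigcap_{i\in J}C_i(D)$. Let $\mathcal F_J$ be the family of finite sets $E$ of data such that:

- for each $i\in J$, the node $s_i(D)$ is the same for all $D\in E$;
- the sets $C_J(D)$, $D\in E$, are distinct and are shattered by $\mathcal T$.

This family is closed under subsets. Define $\rho_J$ on it by the recursion of Definition 4. We claim that $\rho_J$ is well defined and bounded by $\theta=\omega\times\alpha\times(k+1)$.

A nonempty member of $\mathcal F_J$ fixes the nodes $s_i$, $i\in J$, for all its extensions. Let $K_i\subseteq2^{T_i(s_i)}$ be the compact space of downward closed chains of $T_i(s_i)$. Along a chain of proper extensions of $s_i$ in $T_i(s_i)$, the $i$-th coordinate of the last tuple decreases strictly. So all chains are finite. The empty chain is isolated, and any other chain has a neighbourhood consisting of itself and its extensions. By induction, all points of $K_i$ have rank at most $\alpha$. By Lemma 1, $\prod_{i\in J}K_i$ has height at most $\alpha\times(k+1)$.

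Map each node of $\mathcal T$ to its chains of initial segments in the trees $T_i(s_i)$. Each relevant set $C_J(D)$ is the preimage of a clopen subset of the product. By Lemma 6, the family of clopen subsets has VC-dimension below $\theta$. This proves the claim.

Now let $E$ be a nonempty shattered set of data. Its members have a common point, so for each $i$ the nodes $s_i(D)$, $D\in E$, form a chain. Choose $D_i\in E$ with $s_i(D_i)$ longest. Put $E_*=\{D_1,\dots,D_k\}$ and $Q=\bigcap E_*$. For $D\in E\setminus E_*$, let $J(D)=\{i:s_i(D)=s_i(D_i)\}$.

If $i\notin J(D)$, then $C_i(D)$ meets $\langle s_i(D_i)\rangle$ in the common point, so it contains $Q$ by ($*$). Hence $D\cap Q=C_{J(D)}(D)\cap Q$. Since $Q$ shatters $E\setminus E_*$, the set $E_J=\{D\in E\setminus E_*:J(D)=J\}$ belongs to $\mathcal F_J$.

Thus every shattered $E$ can be partitioned into a set $E_*$ of size at most $k$ and sets $E_J\in\mathcal F_J$, some possibly empty. Let $\mu(E)$ be the maximum, over the finitely many such partitions, of
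$$(k-|E_*|)\oplus\bigoplus_J\rho_J(E_J).$$
If $E\subsetneq E'$ are shattered, restricting an optimal partition of $E'$ to $E$ shows that $\mu(E)>\mu(E')$. Therefore $\mathrm{VC}(\mathcal P)\le\mu(\emptyset)<\theta\times(2^k+2)$, and we can take $c=(k+1)(2^k+2)$.

*The predictive complexity.* It is defined by Proposition 14. Given a node $t$, let $t_j$ be its longest initial segment that is a $j$-node. Then $t_j\in T_j(t_{j-1})$ for $1\le j\le k$. Let $F$ be a finite set of children of $t$ with the same last tuple. Their last moves have a common level $i$, and $F\subseteq T_i(t_{i-1})$.

Take $s_j=t_{j-1}$ for $j\le i$, take $C_j=\langle t_j\rangle$ for $j<i$, and take $C_i=\bigcup_{u\in F}\langle u\rangle$. Use the root and $\emptyset$ at all larger indices. This defines an admissible $\varphi$ with $\{\varphi=i\}=\bigcup_{u\in F}\langle u\rangle$. So every such union is a datum.

Let $o(t)$ be the order type of the set of tuples below the last tuple of $t$, with $o(t)=\alpha^k$ for the root. We show by induction on $o(t)$ that $\mathrm{Pred}(\langle t\rangle)\ge\omega\times o(t)$. Given $\beta<o(t)$ and $n\in\mathbb N$, choose $2^n$ children $u$ of $t$ with $o(u)=\beta$. Halving this set of children $n$ times with the data just found shows that $\mathrm{Pred}(\langle t\rangle)\ge\omega\times\beta+n$. This completes the induction. At the root we obtain $\mathrm{Pred}(\mathcal P)\ge\omega\times\alpha^k$. ∎

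For instance, with three truth values and $\alpha=\omega$, the VC-dimension is below $\omega^2\times18$ while the predictive complexity is at least $\omega^3$. The mind change bound for finite VC-dimension is also optimal.

**Example 18.** Let $k=q-1$ and $A=\{0,\dots,k\}$. For $i<k$, let the connective $x-_iy$ have the value $\min(x,y)$ if this is below $i$, the value $i+1$ if $x>i=y$, and the value $i$ otherwise. For $a<b$, the term $y-_ax$ satisfies (1), so there is no convex pair.

Index both the valuations and the letters by the sequences of natural numbers of length at most $k$. Let the value $\varphi_s(w)$ of letter $s$ at valuation $w$ be the length of their longest common initial segment. If $s$ and $t$ have a longest common initial segment $u$ of length below $i$, then $\varphi_s-_i\varphi_t=\varphi_u$. Otherwise $\varphi_s-_i\varphi_t=\varphi_u$ for the initial segment $u$ of $s$ of length $i$ or $i+1$. So every closed term defines some $\varphi_u$, and every datum is a boolean combination of two sets of the form $\langle u\rangle$. Six such sets, being pairwise nested or disjoint, have at most seven nonempty cells. Hence the VC-dimension is at most 2.

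If $w$ has length below $k$, then any finite set of data true at $w$ is true at almost all children of $w$. So any successful learner can be led to conjecture the root, then one of its children, and so on down to length $k$. It makes $q-1$ mind changes.

## 5 Conclusion

In a finitely valued logic, ordinal VC-dimension characterizes predictability exactly when there is no convex pair of truth values. The same condition makes finite VC-dimension equivalent to a finite mistake bound, and the two are then within a constant factor. At infinite ordinals the number of truth values determines the worst possible gap, which is polynomial of degree $q-1$. We have determined this degree for the worst logic of each size. Its value for an individual logic, and the best dependence on $q$ in Proposition 15, remain open.
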